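\documentclass[aps,prl,twocolumn,letterpaper]{revtex4-1}

\usepackage{amsmath}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\newcommand{\Ord}{\mathrm{O}}

\begin{document}

\title{A balance equation for growing trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The shape of a grown tree constrains the order in which its nodes appeared. Cantwell, St-Onge, and Young showed that the arrival-time distribution of every node can be computed exactly, and that histories can be sampled efficiently. Their calculation counts the ways of interlacing the histories of branches. We give a shorter proof that needs none of these counts. Its main step is a balance equation for the probability that one end of an edge has arrived and the other has not. The equation yields all the distributions in $\Ord(n^2)$ operations on any tree with $n$ nodes, while sampling reduces to one traversal and one sort.
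\end{abstract}

\maketitle

Networks are usually observed long after they began to form. To locate the source of a rumor \cite{shah}, or to date the parts of an evolving system \cite{young}, one must work backward from a snapshot. For trees grown by uniform or linear preferential attachment, all histories compatible with the snapshot are equally likely \cite{young,timar,crane}, so the task is to understand a uniformly random history.

Earlier work approaches this task in three ways. The first ranks nodes by a centrality and bounds the error of the ranking \cite{briend,baumler}. The second is enumeration. Counting interlacings gives the distribution of the first node \cite{shah,gao,timar}, and that of a node's position when the edge directions are known \cite{atkinson,gernhard}. Cantwell, St-Onge, and Young \cite{csy} carried this approach through for all nodes and all times in an undirected tree, using three families of branch counts. The third builds a random history one node at a time, with probabilities proportional to branch sizes \cite{bodini,csy,timar,crane}. We show that the short argument behind the third approach makes the enumeration unnecessary.

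Let $G$ be a tree with $n\ge2$ nodes. A \emph{history} is an ordering $v_0,\dots,v_{n-1}$ of its nodes in which each node after the first has an earlier neighbor. The set $S_t=\{v_0,\dots,v_{t-1}\}$ of nodes present before time $t$ is then connected, and since $G$ has no cycle the earlier neighbor is unique. A \emph{bridge} from a nonempty connected set $S$ is an ordering of the remaining nodes in which each has a neighbor that lies in $S$ or comes earlier. For a uniformly random history, put $p_i(t)=P(v_t=i)$ and $p_i=p_i(0)$. We write $N_i$ for the neighbors of $i$, and $n_{i\to j}$ for the number of nodes on $j$'s side of the edge $(i,j)$.

We prove that, on every tree, (i) the root probabilities $p_i$ can be computed exactly in $\Ord(n)$ operations; (ii) all $n^2$ probabilities $p_i(t)$ can be computed exactly in $\Ord(n^2)$ operations; and (iii) a uniform history, or a uniform bridge from any $S$, can be drawn in $\Ord(n)$ expected operations.

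These statements contain the main result of Ref.~\cite{csy}. The bound there for (ii) is $\Ord(qn^2)$, where the excess degree $q$ can be as large as $(n-2)/2$, and the bound for (iii) is $\Ord(n\log\log n)$. As in that work, arithmetic operations and uniform random draws have unit cost. In (iii) we also allow real powers and rounding; the Supplemental Material proves the original bound without powers. It also recovers the counting formulas of Ref.~\cite{csy}, none of which is used below.

We begin with the root, for which the algorithm is that of Shah and Zaman \cite{shah}. One traversal of $G$ gives all the sizes $n_{i\to j}$, since $n_{j\to i}=n-n_{i\to j}$. Assign the value $1$ to any one node, propagate values along the edges by
\begin{equation}
 p_i\,n_{i\to j}=p_j\,n_{j\to i},
 \label{eq:root}
\end{equation}
and normalize. This takes $\Ord(n)$ operations.

To justify Eq.~\eqref{eq:root}, and everything after it, we need one fact about bridges. Both the fact and its proof are known \cite{bodini,csy}, and we give the proof in full. Fix $S$, and call the \emph{parent} of a node $v\notin S$ its neighbor $u$ in the direction of $S$. Then $n_v=n_{u\to v}$ counts the descendants of $v$, itself included. At any stage of a bridge, the nodes that may come next are the \emph{boundary} nodes, those that are absent but have a present parent. Each absent node descends from exactly one boundary node. When $t$ nodes are present, the numbers $n_v$ on the boundary therefore add up to $n-t$, and we may choose the next node with probability $n_v/(n-t)$. Repeating this choice produces each bridge with the same probability,
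\begin{equation}
 \frac{1}{(n-|S|)!}\prod_{v\notin S}n_v ,
 \label{eq:product}
\end{equation}
so the procedure generates a uniform bridge. Now a uniform history, given its first $t\ge1$ nodes, continues as a uniform bridge from $S_t$. Hence, for neighbors $i$ and $j$,
\begin{equation}
 P(v_t=j\mid S_t)=\frac{n_{i\to j}}{n-t}
 \quad\text{if } i\in S_t,\ j\notin S_t .
 \label{eq:rule}
\end{equation}

In particular, a history begins with $i,j$ with probability $p_in_{i\to j}/(n-1)$. Exchanging the first two nodes is a bijection between these histories and those that begin with $j,i$. This proves Eq.~\eqref{eq:root}, and with it (i).

What about later times? The right side of Eq.~\eqref{eq:rule} is the same for every set $S_t$ that contains $i$ but not $j$. So we need not follow the distribution of $S_t$, only one number for each direction of each edge,
\begin{equation}
 b_{i\to j}(t)=P(i\in S_t,\ j\notin S_t).
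\end{equation}
By Eq.~\eqref{eq:rule}, the probability that $j$ arrives at time $t$ and attaches to $i$ is $n_{i\to j}b_{i\to j}(t)/(n-t)$. An arriving node attaches to exactly one neighbor, so for $1\le t\le n-1$,
\begin{equation}
 p_j(t)=\frac{1}{n-t}\sum_{i\in N_j}n_{i\to j}\,b_{i\to j}(t).
 \label{eq:p}
\end{equation}

To advance in time, write
\[
 b_{i\to j}(t)=P(i\in S_t)-P(i\in S_t,\ j\in S_t).
\]
From $t$ to $t+1$ the first term grows by $p_i(t)$. The second grows by the probability that $j$ attaches to $i$, or $i$ to $j$, at time $t$. This is the balance equation
\begin{multline}
 b_{i\to j}(t+1)=b_{i\to j}(t)+p_i(t)\\
 -\frac{n_{i\to j}\,b_{i\to j}(t)+n_{j\to i}\,b_{j\to i}(t)}{n-t}.
 \label{eq:b}
\end{multline}
Start from $b_{i\to j}(1)=p_i$ and apply Eqs.~\eqref{eq:p} and~\eqref{eq:b} in turn. There are $2(n-1)$ directed edges, so each time step costs $\Ord(n)$ operations whatever the degrees. This proves (ii).

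We turn to sampling. A uniform history is a root drawn from $p_i$ followed by a uniform bridge, so it suffices to sample a bridge from a set $S$ that omits $m\ge1$ nodes. Put $x_u=1$ for $u\in S$. Working outward, give each other node $v$, with parent $u$, the value
\begin{equation}
 x_v=x_u\,U_v^{1/n_v},
 \label{eq:x}
\end{equation}
where the $U_v$ are independent and uniform on $(0,1)$. Then list these $m$ nodes in order of decreasing $x_v$.

To see why this works, read $-\ln x_v$ as a continuous arrival time. Node $v$ follows its parent after an independent exponential delay of rate $n_v$. Such delays have no memory, and the rates on the boundary add up to $n-t$. Thus, given the whole past up to the moment when $t$ nodes are present, boundary node $v$ comes next with probability $n_v/(n-t)$, and the wait is exponential with rate $n-t$. The first fact shows that the list is a uniform bridge.

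The second fact shows that the waits are independent with rates $m,m-1,\dots,1$, so the distribution of the \emph{sorted} values $x_v$ depends only on $m$. We may therefore read it off from a star whose center is $S$, where Eq.~\eqref{eq:x} gives $m$ independent uniform numbers. Now use bucket sort \cite{knuth}: divide $(0,1)$ into $m$ equal bins and sort each bin by insertion. The number of comparisons is at most the number of pairs sharing a bin, whose mean is $\binom m2/m<m/2$. All other work is $\Ord(n)$, which proves (iii). The device used here is R\'enyi's representation of order statistics \cite{renyi}. On a path grown from one end, Eq.~\eqref{eq:x} is the classical recipe for generating sorted uniform numbers \cite{bentley}.

The proof is now complete. The balance equation also gives exact answers to two further questions from Ref.~\cite{csy}.

In network interpolation, an earlier snapshot $S$ is known. Equation~\eqref{eq:rule} holds for a uniform bridge too, so only the initial condition changes. Start at $t=|S|$, with $b_{i\to j}=1$ if $i\in S$ and $j\notin S$, and $b_{i\to j}=0$ otherwise. Equations~\eqref{eq:p} and~\eqref{eq:b} then give the arrival-time distributions between the two snapshots.

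In network archaeology, one often wants only the means $\langle t_i\rangle=\sum_t t\,p_i(t)$. Put $d_{i\to j}=\sum_{t=1}^{n-1}b_{i\to j}(t)$. Multiply Eqs.~\eqref{eq:p} and~\eqref{eq:b} by $n-t$ and sum over $1\le t\le n-1$. Since $b_{i\to j}(1)=p_i$ and $b_{i\to j}(n)=0$, we obtain
\begin{align}
 n-\langle t_i\rangle&=np_i+\sum_{k\in N_i}n_{k\to i}\,d_{k\to i},\\
 (n_{i\to j}+1)\,d_{i\to j}&=np_i+\sum_{k\in N_i\setminus j}n_{k\to i}\,d_{k\to i}.
 \label{eq:d}
\end{align}
Fix any node and evaluate Eq.~\eqref{eq:d} first on the edges pointing toward it, starting at the leaves, and then on the edges pointing away. In the second sweep, form the full sum once per node and subtract one term per edge. This gives all the means exactly in $\Ord(n)$ operations.

In summary, the rule for choosing the next node of a history is enough for exact inference on a growing tree. Exchanging two nodes gives the root probabilities, a balance on each edge gives the arrival times, and running the rule in continuous time gives a sampler with no dynamic data structure. The equations close because the chance of crossing a boundary edge depends only on that edge and the time. On networks with cycles this is generally false, and the argument does not extend to them as it stands.

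\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\textbf{\large A balance equation for growing trees: Supplemental Material}
\end{center}

The proofs of (i)--(iii) do not depend on this supplement, which illustrates them and relates them to Ref.~\cite{csy}.

\section*{Worked example of the key equations}

Take the five-node tree with edges $AB$, $BC$, $CD$, and $CE$. Its $28$ histories are listed in the supplement of Ref.~\cite{csy}.

\subsection*{The first node}

The branch sizes are $n_{A\to B}=4$, $n_{B\to C}=3$, and $n_{C\to D}=n_{C\to E}=1$. Equation~\eqref{eq:root} reads $4p_A=p_B$, $3p_B=2p_C$, and $p_C=4p_D=4p_E$. Hence $(p_A,\dots,p_E)=(2,8,12,3,3)/28$.

\subsection*{Later arrivals}

Equations~\eqref{eq:p} and~\eqref{eq:b} give the following values, in units of $1/28$. Node $E$ behaves like $D$.
\[
\begin{array}{c|rrrr}
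 t&1&2&3&4\\\hline
 b_{A\to B}&2&0&0&0\\
 b_{B\to A}&8&12&16&12\\
 b_{B\to C}&8&4&0&0\\
 b_{C\to B}&12&12&4&0\\
 b_{C\to D}&12&18&16&8\\
 b_{D\to C}&3&0&0&0
\end{array}
\qquad\qquad
\begin{array}{c|rrrrr}
 t&0&1&2&3&4\\\hline
 p_A&2&2&4&8&12\\
 p_B&8&8&8&4&0\\
 p_C&12&12&4&0&0\\
 p_D&3&3&6&8&8
\end{array}
\]
For instance, in these units $b_{C\to D}(3)=18+4-(1\cdot18+4\cdot0)/3=16$, and so $p_D(3)=16/2=8$. This agrees with the list, in which $D$ comes fourth eight times.

\section*{Comparison with the counting formulas}

The exact formulas of Ref.~\cite{csy} are stated in terms of branch counts. We derive them here.

Because Eq.~\eqref{eq:product} is the probability of each bridge, its reciprocal is the number of bridges. A rooted tree with $m$ nodes thus has $h=m!/\prod_v n_v$ histories that start at its root, where the root is given size $m$. This is the hook length formula for trees \cite{knuth}. Grouping the factors by the children $c$ of the root, whose subtrees have counts $h_c$, gives
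\begin{equation}
 h=(m-1)!\prod_c\frac{h_c}{n_c!}.
 \label{eq:hook}
\end{equation}
Let $h_{i\to j}$ be this count for $j$'s side of the edge $(i,j)$, rooted at $j$. Let $h_{i,k\to j}$ be the count for the component of $j$, again rooted at $j$, when both $(i,j)$ and $(k,j)$ are deleted. Equations (3), (4), and (9) of Ref.~\cite{csy} are Eq.~\eqref{eq:hook} for $G$ and for these two trees. The second form of their Eq.~(9) follows on dividing by the expression for $h_{k\to j}$.

Next let $Z$ be the number of histories of $G$, and let $g_{i\to j}(t)$ be the number of histories of $j$'s side in which $j$ arrives before time $t$. Suppose that $1\le t\le n-1$. If $j\in S_t$ and $i\notin S_t$, the first $t$ nodes all lie on $j$'s side. As in Ref.~\cite{csy}, such a history is specified by the order on each side and by the positions that $i$'s side occupies among the last $n-t$. Therefore
\begin{equation}
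 Z\,b_{j\to i}(t)=g_{i\to j}(t)\,h_{j\to i}\binom{n-t}{n_{j\to i}},
\end{equation}
where binomial coefficients vanish outside their usual range. Substitute this into Eq.~\eqref{eq:p} and use $\frac aM\binom Ma=\binom{M-1}{M-a}$ to get
\begin{equation}
 Z\,p_i(t)=\sum_{j\in N_i}g_{i\to j}(t)\,h_{j\to i}\binom{n-t-1}{n_{i\to j}-t},
 \label{eq:old}
\end{equation}
which is their Eq.~(7). Finally, apply Eq.~\eqref{eq:old} at node $j$ of the tree formed by $j$'s side alone. For $1\le t<n_{i\to j}$ it reads
\begin{equation}
 g_{i\to j}(t+1)-g_{i\to j}(t)=\sum_{k\in N_j\setminus i}g_{j\to k}(t)\,h_{i,k\to j}\binom{n_{i\to j}-t-1}{n_{j\to k}-t},
\end{equation}
which is their Eq.~(8). By definition $g_{i\to j}(1)=h_{i\to j}$, and $g_{i\to j}(t)$ is constant for $t\ge n_{i\to j}$.

In the main text, the single family $b_{i\to j}(t)$ replaces $g_{i\to j}(t)$, $h_{i\to j}$, $h_{i,k\to j}$, and the binomial coefficients. The counts can be factorially large, whereas each $b_{i\to j}(t)$ lies in $[0,1]$.

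\section*{Sampling with integer arithmetic}

If real powers are not allowed, one can make the choices that lead to Eq.~\eqref{eq:product} directly. Reference~\cite{csy} does this with the composition and rejection method of Ref.~\cite{stonge}, which works as follows.

Store each boundary node $v$ in array number $\ell=\lceil\log_2n_v\rceil$ and give it the rounded weight $2^\ell$. The values of $\ell$ and $2^\ell$ for all sizes up to $n$ can be tabulated in $\Ord(n)$ steps. Keep the total rounded weights of the $\Ord(\log n)$ arrays at the leaves of a balanced binary tree of partial sums, and let $W$ be their sum.

A trial descends this tree to select an array in proportion to its total, picks a uniform member $v$, and accepts it with probability $n_v/2^\ell>1/2$. Each trial returns $v$ with probability $n_v/W$. The accepted node therefore has the required distribution, and fewer than two trials are needed on average.

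A node is inserted by appending it to its array, and deleted by overwriting it with the last entry. Including the updates of the partial sums, each trial, insertion, or deletion costs $\Ord(\log\log n)$ operations. Every node outside $S$ enters and leaves the boundary once, so a uniform bridge takes $\Ord(n\log\log n)$ expected operations on integers.

\end{document}
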